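\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ds}{\mathrm{ds}}
\newcommand{\ermv}{\mathrm{em}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\stay}{\mathtt{stay}}
\newcommand{\match}{\mathtt{match}}
\newcommand{\capped}{\mathtt{cap}}
\newcommand{\balance}{\mathtt{balance}}
\newcommand{\fade}{\mathtt{fade}}
\newcommand{\marking}{\mathtt{mark}}

\title{\textbf{Online Surge Pricing Beyond Unit Distances}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

A ride sharing platform repeatedly observes the demand at $k$ locations and
repositions a unit mass of taxicabs. Social welfare is the demand served minus
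the distance driven. Suppose that no location ever holds more than a $1/\rho$
fraction of the demand. When all distances are exactly $1$, Fiat, Mansour and
Shultz obtained the competitive ratio $\frac1{2e}\sqrt{\rho/k}$, which is optimal
up to a constant factor.

We extend this result to every metric. Given a partition of the locations into
$\chi$ sets of diameter at most $1$, we give a deterministic
$\frac1{14}\sqrt{\rho/(\chi k)}$-competitive algorithm. In the worst case over
such metrics the optimal ratio is $\Theta(\sqrt{\rho/(\chi k)}+\rho/k)$. The
supply vectors of our algorithm are equilibria of surge prices, provided that
every location always has some demand, however small. For $\chi=1$ a randomized
algorithm achieves $\frac14\sqrt{\rho/k}$ without this proviso.

For unit distances we raise the constant $\frac1{2e}$ to $\frac1{\sqrt2}$, the
largest constant that is valid for all $k$ and $\rho$. For unit distances and
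$\rho=1$ we find the optimal ratio exactly, for every $k$. It equals $1/\sqrt k$
when $k$ is a perfect square. The equilibria used in this paper need not be
unique.

\section{Introduction}

Ride sharing platforms use surge prices to draw drivers towards passengers. A
drive is paid for at once, while the value of the driver's new position depends
on demand that has not yet appeared. Fiat, Mansour and Shultz \cite{FMS} modeled
this as an online problem on $k$ locations. Serving a unit of demand is worth $1$,
driving costs its distance, and the demand at a location is at most $1/\rho$.

Their main technical result \cite[Theorems 5.10 and 5.11]{FMS} concerns the
metric in which all distances equal $1$. It gives a
$\frac1{2e}\sqrt{\rho/k}$-competitive algorithm and shows that no algorithm beats
$O(\sqrt{\rho/k})$. In this metric a drive to a passenger exactly breaks even, so
all welfare after the first step comes from being in the right place already. For
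other metrics and arbitrary demand sequences, their guarantees are $\rho/k$, by
never moving, and $1-D$ for diameter $D<1$, by always following the demand.

\subsection{Maximizing Social Welfare in Arbitrary Metric Spaces}

A \emph{cluster} is a set of locations of diameter at most $1$. Every metric can
be partitioned into clusters, and the metric of \cite{FMS} is a single cluster.
\begin{itemize}
\item For any metric and any partition into $\chi$ clusters, we give a
deterministic algorithm with competitive ratio
\[ \frac1{14}\sqrt{\frac{\rho}{\chi k}} \]
(Theorem~\ref{thm:general}). Nothing is assumed about the distances between
clusters. The ratio is asymptotically larger than $\rho/k$ whenever
$\chi=o(k/\rho)$.
\item For all $k,\chi,\rho$ there is a metric with at most $\chi$ clusters on
which no algorithm beats $O(\sqrt{\rho/(\chi k)}+\rho/k)$
(Theorem~\ref{thm:generalhard}). Thus the better of our algorithm and never
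moving is optimal in terms of these three parameters, up to a constant factor.
\item For any metric of diameter at most $1$, a simple randomized algorithm is
$\frac14\sqrt{\rho/k}$-competitive (Theorem~\ref{thm:cap}).
\end{itemize}

Two difficulties arise that are absent for unit distances. A taxicab that takes a
slightly profitable ride may forfeit a much better one. We therefore let taxicabs
hold out for different profits, for a time proportional to the profit they ask.
Also, profitable rides may lure the fleet out of a cluster, and bringing it back
is expensive. We control this with internal prices on the clusters, which are
voltages in a suitable electrical network.

Drivers are paid only when they serve, so prices cannot attract them to a
location with no demand. To induce the supply vectors of
Theorem~\ref{thm:general} by surge prices, we assume that all demands are
positive. A condition of this kind is also used in \cite[Theorem 3.9]{FMS} to
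induce general supply vectors. Our other algorithms need no such assumption. In
all cases we show that the desired supply is an equilibrium. Unlike the prices of
\cite[Theorem 3.8]{FMS} for equating supply and demand, our prices come with no
claim of uniqueness.

\subsection{Optimal Constants for Unit Distances}

For the original metric we obtain sharp bounds. The algorithms are deterministic,
and the impossibility results hold for randomized algorithms too.
\begin{itemize}
\item The ratio $\sqrt{\rho/(2k)}$ is achievable for all $k$ and $\rho$, and the
constant cannot be improved (Theorems~\ref{thm:fade} and~\ref{thm:fadehard}).
\item For unrestricted demand ($\rho=1$) the optimal ratio is exactly
\[ c_k=\frac{2j+1}{k+j(j+1)},\qquad j=\lfloor\sqrt k\rfloor \]
(Theorems~\ref{thm:mark} and~\ref{thm:markhard}). That is, $1/c_k$ interpolates
$\sqrt k$ linearly between consecutive squares.
\end{itemize}
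We also determine the ratio, up to constant factors, when all distances equal any
given $D\le3/2$ (Theorem~\ref{thm:uniform}).

\subsection{Related Work}

The closest work is \cite{FMS}, and we know of no later improvement of its online
bounds. Besides the model, we take three ideas from it: matching supply to demand
at random times, charging the long waits of the optimum to a stationary fleet, and
building hard inputs from groups of $\lceil\rho\rceil$ locations.

Other models of ride sharing assume complete information \cite{MFP} or stochastic
arrivals \cite{BFL,KQ}. Online metric allocation \cite{BC} and the $k$-taxi
problem \cite{CK,CHP} allow adversarial input, but they minimize cost. A
multiplicative bound on lost demand plus movement gives no multiplicative bound
on welfare, which may be a tiny fraction of the total demand.

Several of our tools are borrowed. Steering by the gradient of a quadratic
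potential is the backpressure method of Tassiulas and Ephremides \cite{TE}. Neely
\cite{Neely} applied it to arbitrary inputs, and Kanoria and Qian \cite{KQ}
adapted it to closed networks of vehicles. The electrical network that defines our
potential is due to Coppersmith, Doyle, Raghavan and Snir \cite{CDRS}, who used it
to design random walks. Choosing a profit threshold at random is a form of
``classify and randomly select'' \cite{ABFR}. Tying the waiting time to the
threshold lets us avoid the usual logarithmic loss. Phases and marks come from
paging \cite{marking}.

\section{Model and Notation}

\subsection{Online Setting}

We use the model of \cite{FMS}. The locations form a metric space $(V,\ell)$ with
$|V|=k$. At each time $t=1,\dots,T$ a demand $d^t$ appears, and the algorithm then
chooses a supply $s^t$. Both are probability vectors on $V$, and
$d^t_v\le1/\rho$ for a known $\rho\in[1,k]$. The first supply is placed freely.
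Let $\ds(s,d)=\sum_v\min(s_v,d_v)$, let $\ermv(s,s')$ be the earthmover distance,
and write $a_+=\max(a,0)$.

\begin{definition}
The \emph{social welfare} of a supply sequence $s$ is
\[ \sw(s,d)=\sum_{t=1}^T\ds(s^t,d^t)-\sum_{t=2}^T\ermv(s^{t-1},s^t), \]
and $\opt=\max_s\sw(s,d)$. An online algorithm is \emph{$c$-competitive} if its
expected welfare is at least $c\cdot\opt$ on every demand sequence.
\end{definition}

We use two algorithms from \cite{FMS}. Algorithm $\stay$ keeps the uniform supply.
As $\min(1/k,d^t_v)\ge\rho d^t_v/k$, it earns at least $\rho T/k$ and is
$\rho/k$-competitive. Algorithm $\match$ sets $s^t=d^t$. It earns at least
$(1-D)T$ if the diameter is $D$.

Suppose that a nonnegative weighted sum of the expected welfares of several
algorithms is always at least $\opt$, and that the weights total $R$. Choosing one
algorithm with probability proportional to its weight is then $1/R$-competitive.
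So is taking the weighted average of the supplies, because $\sw$ is concave in
$s$.

\subsection{Surge Prices}

Given demand $d$ and new supply $s'$, a taxicab at $v$ serves with probability
$\pi_v=\min(1,d_v/s'_v)$. Here $\pi_v=0$ if $d_v=0$, and $\pi_v=1$ if
$d_v>0=s'_v$. Under surge prices $r\ge0$, going from $u$ to $v$ has utility
$r_v\pi_v-\ell_{uv}$.

\begin{definition}
Prices $r$ \emph{induce} $s'$ from $s$ if every min cost flow from $s$ to $s'$
sends taxicabs only to destinations of maximum utility. This is the
passenger-taxicab equilibrium of \cite{FMS}. An algorithm is \emph{implementable}
if each $s^t$, $t\ge2$, is induced from $s^{t-1}$ by some prices.
\end{definition}

The next lemma is standard transportation duality; compare
\cite[Section 3]{FMS}.

\begin{lemma}\label{lem:prices}
Let $f$ be a flow from $s$ to $s'$, and let $q\ge0$ vanish wherever $d$ does.
Suppose that $f(u,v)>0$ only if $v$ maximizes $q_v-\ell_{uv}$. Then some prices
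induce $s'$. In particular, this holds in each of the following cases:
\begin{enumerate}
\item[(a)] $s'=s$;
\item[(b)] $d_v>0$ whenever $s'_v>0$;
\item[(c)] all distances equal $D$, and $d_v>0$ whenever $s'_v>s_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $r$ with $r_v\pi_v=q_v$. The total utility of a flow from $s$ to $s'$ is
$\sum_vq_vs'_v$ minus its cost. It is at most $\sum_us_u\max_v(q_v-\ell_{uv})$,
with equality exactly when the flow uses only best responses. Since $f$ attains
equality, so does every min cost flow.

For (a) take $q=0$. For (b) take optimal dual prices for the destinations in the
support of $s'$, add a large constant, and set $q=0$ elsewhere. For (c) take
$q_v=D$ where $s'_v>s_v$ and $q_v=0$ elsewhere, and let $f$ leave $\min(s,s')$ in
place.
\end{proof}

\subsection{Links}\label{sec:links}

Given a supply sequence, sample one taxicab. It starts according to $s^1$, follows
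min cost flows, and at each step serves with the probability $\pi_v$ of its
location. It thus serves at $(t,v)$ with probability $\min(s^t_v,d^t_v)$.

A \emph{link} is a pair $e=((\tau,u),(t,v))$ with $1\le\tau<t\le T$. It has
\emph{age} $a(e)=t-\tau$ and \emph{length} $\ell(e)=\ell_{uv}$, and it
\emph{spans} the steps $\tau+1,\dots,t$. It is a \emph{hit} if $u=v$. Its
\emph{weight} $x(e)$ is the probability that its endpoints are consecutive
services of the sampled taxicab.

\begin{lemma}\label{lem:links}
We have $\sw(s,d)\le1+\sum_ex(e)(1-\ell(e))$. The links leaving $(t,v)$ have total
weight at most $d^t_v$, and so do the links entering it. The links spanning any
one step have total weight at most $1$, and hence $\sum_ex(e)a(e)\le T-1$. All
this remains true if demands sum to less than $1$.
\end{lemma}

\begin{proof}
The welfare is the expected number of services minus the expected distance driven.
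Every service but the first ends a link $e$, during which the taxicab drives at
least $\ell(e)$. A service starts at most one link and ends at most one, and the
links of one taxicab span disjoint sets of steps.
\end{proof}

We split the profit of a link into levels as follows.

\begin{lemma}\label{lem:levels}
Let $W,n>0$, and for $j\ge1$ let $\theta_j=W2^{-j}$ and
$L_j=\lfloor2n\theta_j\rfloor$. For every $w\le W$ and every integer $a\ge1$,
\[ w-\frac an\le\sum_{j:\ \theta_j<w,\ L_j\ge a}\theta_j . \]
\end{lemma}

\begin{proof}
We may assume $w>0$. The largest $\theta_j$ below $w$ is at least $w/2$, so those
below $w$ sum to at least $w$. If $L_j<a$ then $\theta_j<a/(2n)$, and these values
sum to at most $a/n$.
\end{proof}

The sampled taxicab also serves in our impossibility proofs. Its \emph{base} is
the location of its latest service, and is arbitrary before the first one. A
service at $v$ from base $u$ \emph{gains} $1-\ell_{uv}$, and is a hit if $u=v$.
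The expected welfare is at most the expected total gain plus the diameter. For an
online algorithm, the base before step $t$ depends only on earlier demands and on
private randomness. We use random inputs whose length tends to infinity, so
additive constants do not matter.

\section{Metric Spaces of Diameter at Most One}

We begin with a single cluster. For $0<\theta<1$ and an integer $L\ge1$, consider
the following algorithm.

\begin{description}
\item[$\capped(\theta,L)$] --- Choose a residue modulo $L$ uniformly, and set
$s^1=d^1$. At time $t\ge2$ compute an assignment $y^t\ge0$ that maximizes
$\sum_{u,v}y^t(u,v)(1-\theta-\ell_{uv})$ subject to
\[ \sum_vy^t(u,v)\le s^{t-1}_u,\qquad \sum_uy^t(u,v)\le d^t_v. \]
If $t$ has the chosen residue, set $s^t=d^t$. Otherwise move the assigned taxicabs
according to $y^t$ and leave the rest in place.
\end{description}

\begin{lemma}
Algorithm $\capped(\theta,L)$ is implementable.
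\end{lemma}

\begin{proof}
Steps with $s^t=d^t$ are covered by Lemma~\ref{lem:prices}(b). For another step
take optimal duals $\alpha,\alpha'\ge0$, so that
$\alpha_u+\alpha'_v\ge1-\theta-\ell_{uv}$. Set $q_v=(1-\theta-\alpha'_v)_+$ if
$d^t_v>0$, and $q_v=0$ otherwise. Then $q_v-\ell_{uv}\le\alpha_u$ for all $u,v$,
with equality if $y^t(u,v)>0$. If some taxicabs at $u$ are unassigned, then
$\alpha_u=0$, so $q_u=0$ and staying is a best response. Now apply
Lemma~\ref{lem:prices}.
\end{proof}

\begin{lemma}\label{lem:cap}
Suppose the diameter is at most $1$. Let $x$ be the link weights of an optimal
supply sequence, and let $E$ be the set of links with $1-\ell(e)>\theta$ and
$a(e)\le L$. The expected welfare of $\capped(\theta,L)$ is at least
$1+\frac{\theta}{2L}x(E)$.
\end{lemma}

\begin{proof}
Step $1$ earns $1$. Let $|y^t|$ be the mass assigned at step $t\ge2$. Only pairs
with $1-\ell_{uv}\ge\theta$ are used, so the step earns at least $\theta|y^t|$.
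This is also true when $s^t=d^t$, since we can complete $y^t$ to a flow from
$s^{t-1}$ to $d^t$ in which each added unit serves and drives at most $1$.

Let $\tau$ have the chosen residue, and let $Y=\sum_{\tau<t\le\tau+L}|y^t|$.
Consider a link $((\tau,u),(t,v))\in E$. By optimality of $y^t$, the constraint of
$v$ or that of $u$ is tight at time $t$. Links of the first kind weigh at most the
total demand of the tight pairs $(t,v)$, which is at most $Y$. For the second
kind, recall that $s^\tau_u=d^\tau_u$ and that until time $t$ taxicabs leave $u$
only when assigned. Hence a mass of at least $d^\tau_u$ is assigned from $u$
during $(\tau,t]$. Summing over such $u$, these links also weigh at most $Y$.

So the window $(\tau,\tau+L]$ earns at least $\theta/2$ times the weight of the
links of $E$ that start at time $\tau$. These windows are disjoint, and each
$\tau$ has the chosen residue with probability $1/L$.
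\end{proof}

\begin{theorem}\label{thm:cap}
Let the metric have diameter $D\le1$, and let $\beta=\max(\rho/k,1-D)$. There is
an implementable randomized algorithm that is $\frac14\sqrt\beta$-competitive.
\end{theorem}

\begin{proof}
Take the levels of Lemma~\ref{lem:levels} with $W=1$ and $n=1/(2\sqrt\beta)$. Give
weight $2L_j$ to $\capped(\theta_j,L_j)$ whenever $L_j\ge1$. One of $\stay$ and
$\match$ always earns $\beta T$; give it weight $1/(\beta n)$. The weights total
at most $4n+1/(\beta n)=4/\sqrt\beta$. By Lemmas~\ref{lem:cap},
\ref{lem:levels} and~\ref{lem:links}, the weighted welfare is at least
\[
\sum_j2L_j+\sum_ex(e)\Big(1-\ell(e)-\frac{a(e)}n\Big)+\frac Tn
\ \ge\ \opt-1+\sum_j2L_j+\frac1n .
\]
This is at least $\opt$, since either $L_1\ge1$ or $n<1$.
\end{proof}

\section{Arbitrary Metric Spaces}

Fix a partition of $V$ into clusters $C_1,\dots,C_\chi$. The clusters cannot be
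treated separately, because the optimum may earn nearly everything on short drives
between them.

Proof overview: we price each cluster according to how many taxicabs the clusters
have lost, and accept a link if its profit, corrected by the prices, exceeds a
threshold. The network of Lemma~\ref{lem:network} makes the prices move slowly
(Lemma~\ref{lem:plan}), and yet a small reserve of taxicabs covers all losses
(Lemma~\ref{lem:fleet}). Slow prices change the value of the optimum only a little
(Lemma~\ref{lem:opt}).

\subsection{Prices on Clusters}

For $i\ne h$ let $\lambda_{ih}=\max\{\ell_{uv}:u\in C_i,\,v\in C_h\}$, and let
$\lambda_{ii}=0$. Then $\lambda$ is a metric, and
\begin{equation}\label{eq:lambda}
\lambda_{ih}\le\ell_{uv}+2\qquad\text{for all }u\in C_i,\ v\in C_h .
\end{equation}
We assume $\chi\ge2$. For $\chi=1$ everything below holds with zero prices and
zero potential. We include the short proof of the following result.

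\begin{lemma}[\cite{CDRS}]\label{lem:network}
There is a connected electrical network on the clusters, with conductances
$\gamma_{ih}\ge0$ and effective resistances $R_{ih}$, such that
$R_{ih}\le\lambda_{ih}$ for all $i,h$, and
$\sum_{i<h}\gamma_{ih}\lambda_{ih}=\chi-1$.
\end{lemma}

\begin{proof}
Let $\Lambda'$ be the Laplacian of $\gamma$ with its last row and column deleted.
Maximize $\log\det\Lambda'-\sum_{i<h}\gamma_{ih}\lambda_{ih}$ over $\gamma\ge0$.
The first term grows only logarithmically and is $-\infty$ for disconnected
networks, so the maximum is attained at a connected one. The derivative in
$\gamma_{ih}$ is $R_{ih}-\lambda_{ih}$. Hence $R_{ih}\le\lambda_{ih}$, with
equality if $\gamma_{ih}>0$. Foster's identity
$\sum_{i<h}\gamma_{ih}R_{ih}=\chi-1$ completes the proof.
\end{proof}

Let $\Lambda$ be the Laplacian of this network and $\Lambda^+$ its pseudoinverse.
Fix a real parameter $n\ge1$. A \emph{deficit vector} is a vector
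$\delta\in\mathbb R^\chi$ with zero sum. Moving a unit of mass from $C_i$ to $C_h$
adds $\mathbf 1_i-\mathbf 1_h$ to it. Define a potential and prices by
\[
\Phi(\delta)=\frac{\delta^\top\Lambda^+\delta}{6n}\ge0,\qquad
p(\delta)=\nabla\Phi(\delta)=\frac{\Lambda^+\delta}{3n}.
\]
These prices are internal to the algorithm and are not the surge prices.

Write $\osc$ for the largest entry of a vector minus the smallest. The vector
$\Lambda^+(\mathbf 1_i-\mathbf 1_h)$ gives the voltages of a unit current from $i$
to $h$. By the maximum principle it is largest at $i$ and smallest at $h$, so
\begin{equation}\label{eq:osc}
\osc\big(p(\mathbf 1_i-\mathbf 1_h)\big)=\frac{R_{ih}}{3n}\le\frac{\lambda_{ih}}{3n}.
\end{equation}

\subsection{The Online Algorithm}

Take the levels of Lemma~\ref{lem:levels} with $W=3$, and let $J$ be the last
level with $L_J\ge1$. Then
\[ 1\le J\le\sum_jL_j\le6n,\qquad \theta_J\ge\frac1{2n}. \]
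We first describe a plan of moves, and then a fleet that carries it out.

\begin{description}
\item[$\balance(n)$] --- Start with $\delta^1=0$. At time $t\ge2$ choose a mass
$y_j(e)\ge0$ for each level $j\le J$ and each link $e$ that ends at time $t$ and
has age at most $L_j$. Also choose transfers $z^t_{ih}\ge0$ from $C_i$ to $C_h$,
for $i\ne h$. For each level $j$ separately, there are two kinds of constraints:
\begin{itemize}
\item the total $y_j$ of the links leaving $(\tau,u)$, including those chosen
earlier, is at most $d^\tau_u$;
\item the total $y_j$ of the links entering $(t,v)$ is at most $d^t_v$.
\end{itemize}
Let $\delta^t$ result from $\delta^{t-1}$ by moving each mass $y_j(e)$ along its
link and making the transfers. With sums over the links ending at time $t$, put
\[ g_t=\sum_{j,e}y_j(e)(1-\ell(e))-\sum_{i,h}z^t_{ih}\lambda_{ih}. \]
Make the choice that maximizes $g_t-\sum_{j,e}\theta_jy_j(e)-\Phi(\delta^t)$.
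\end{description}

Each step is a convex quadratic program. Its optimum is attained, since $y$ is
bounded and the objective tends to $-\infty$ with $z^t$. Let $p^t=p(\delta^t)$,
and let $p^t(v)$ be the price of the cluster of $v$. The \emph{corrected profit}
of $e=((\tau,u),(t,v))$ is
\[ w(e)=1-\ell_{uv}+p^t(v)-p^t(u). \]
Let $Y_j$ be the total of $y_j$ over all steps, and let $P=\sum_j\theta_jY_j$.

\begin{lemma}\label{lem:plan}
The plan has the following properties.
\begin{enumerate}
\item[(a)] $|p^t_h-p^t_i|\le\lambda_{ih}$ for all $t,i,h$.
\item[(b)] If $a(e)\le L_j$ and $w(e)>\theta_j$, then one of the two level-$j$
constraints containing $e$ is tight.
\item[(c)] $\sum_{t\ge2}g_t\ge P$.
\item[(d)] $\sum_{t\ge2}\osc(p^t-p^{t-1})\le2P$.
\end{enumerate}
\end{lemma}

\begin{proof}
At the optimum, the derivative of the objective in $z^t_{ih}$ is
$p^t_h-p^t_i-\lambda_{ih}$, and its derivative in $y_j(e)$ is $w(e)-\theta_j$. A
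variable that can be increased has a nonpositive derivative. Together with
$p^1=0$, this gives (a) and (b).

Choosing all variables of step $t$ to be zero is feasible, so
\[ g_t-\sum_{j,e}\theta_jy_j(e)\ge\Phi(\delta^t)-\Phi(\delta^{t-1}). \]
Summing over $t$ gives (c), as $\Phi(\delta^1)=0\le\Phi(\delta^T)$.

Let $Y=\sum_jY_j$, so that $Y\le2nP$. By (c) we have $\sum_tg_t\ge0$, that is,
$\sum y_j(e)\ell(e)+\sum z^t_{ih}\lambda_{ih}\le Y$, with sums over all steps.
Since $p$ is linear and $\osc$ is subadditive, \eqref{eq:osc} and
\eqref{eq:lambda} give
\[
\sum_{t\ge2}\osc(p^t-p^{t-1})
\le\frac{\sum y_j(e)(\ell(e)+2)+\sum z^t_{ih}\lambda_{ih}}{3n}
\le\frac Yn\le2P. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fleet}
The plan can be turned, online, into a supply sequence of welfare at least
$(1+P)/(12n\chi)$.
\end{lemma}

\begin{proof}
We run a virtual fleet and then scale it down. Let
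\[
m_i=6n+3n\sum_h\gamma_{ih}\lambda_{ih},\qquad
M=\sum_im_i=6n\chi+6n(\chi-1)\le12n\chi .
\]
The network is connected, so $\delta^t=3n\Lambda p^t$. In other words,
$\delta^t_i=3n\sum_h\gamma_{ih}(p^t_i-p^t_h)$. Lemma~\ref{lem:plan}(a) now gives
\begin{equation}\label{eq:reserve}
m_i-\delta^t_i\ge6n .
\end{equation}

We maintain the following invariant after step $t$. Cluster $C_i$ holds mass
$m_i-\delta^t_i$. For every level $j$, time $\tau\in(t-L_j,t]$ with $\tau\ge1$,
and location $u$, a \emph{cohort} $(j,\tau,u)$ waits at $u$. Its mass is
$d^\tau_u$ minus the $y_j$-mass that has left $(\tau,u)$ so far. Cohorts are
disjoint, and all other taxicabs are \emph{free}. The cohorts have total mass at
most $\sum_jL_j\le6n$, so the invariant can be set up at $t=1$. Step $t\ge2$ has
three parts.
\begin{enumerate}
\item For each $j$ and $e=((\tau,u),(t,v))$, move mass $y_j(e)$ from cohort
$(j,\tau,u)$ to the new cohort $(j,t,v)$. Then free the cohorts with
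$\tau=t-L_j$. This costs $\sum y_j(e)\ell(e)$.
\item Bring each cluster to mass $m_i-\delta^t_i$ by sending free taxicabs
directly from clusters above their target to clusters below it. By
\eqref{eq:reserve} there are enough free taxicabs. The flow $z^t$ makes the same
net transfers. Decomposing it into paths and cycles, and shortcutting the paths,
shows that this can be done at cost at most $\sum z^t_{ih}\lambda_{ih}$.
\item Fill each cohort $(j,t,v)$ up to $d^t_v$ with free taxicabs from the cluster
of $v$. Again \eqref{eq:reserve} provides enough. Each drives at most $1$, so this
costs at most $J-\sum y_j(e)$.
\end{enumerate}
The step costs at most $J-g_t$ in total and leaves mass at least $Jd^t_v$ at every
$v$. Let $s^t$ be the virtual fleet divided by $M$. As $J\le M$, we have
$\ds(s^t,d^t)\ge J/M$ for all $t$. Hence
$M\cdot\sw(s,d)\ge J+\sum_{t\ge2}g_t\ge1+P$.
\end{proof}

\begin{lemma}\label{lem:opt}
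$\opt\le1+4P+T/n$.
\end{lemma}

\begin{proof}
Sample a taxicab of an optimal sequence, and let $x$ be the link weights. Suppose
it serves at least once. Let $v_t$ be the location of its latest service up to
time $t$, or of its first service if there has been none. Put
$\Delta^t=p^t-p^{t-1}$. The price corrections on its links add up to
\[
\sum_{t=2}^T\big(p^t(v_t)-p^t(v_{t-1})\big)
=\sum_{t=2}^T\big(\Delta^t(v_T)-\Delta^t(v_{t-1})\big)\ge-2P,
\]
by summation by parts, $p^1=0$, and Lemma~\ref{lem:plan}(d). Lemma~\ref{lem:links}
therefore gives
\[ \opt\le1+2P+\sum_ex(e)w(e). \]
By Lemma~\ref{lem:plan}(a) and \eqref{eq:lambda}, $w(e)\le3$. Let $E_j$ be the set
of links with $w(e)>\theta_j$ and $a(e)\le L_j$. Lemmas~\ref{lem:levels}
and~\ref{lem:links} give
\[ \sum_ex(e)w(e)\le\frac Tn+\sum_{j\le J}\theta_jx(E_j). \]
By Lemma~\ref{lem:plan}(b), every link of $E_j$ lies in a tight level-$j$
constraint. The right-hand sides of the tight constraints of each kind sum to at
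most $Y_j$, and $x$ obeys the same constraints. Hence $x(E_j)\le2Y_j$, and the
last sum is at most $2P$.
\end{proof}

Our main result follows from Lemmas~\ref{lem:fleet} and~\ref{lem:opt}.

\begin{theorem}\label{thm:general}
For every metric and every partition into $\chi$ clusters, there is a
deterministic online algorithm that is
$\frac1{14}\sqrt{\rho/(\chi k)}$-competitive. It is implementable on every
sequence in which all demands $d^t_v$ are positive.
\end{theorem}

\begin{proof}
Let $n=\sqrt{k/(48\rho\chi)}$. If $n<1$ then $\rho/k>\sqrt{\rho/(48\chi k)}$, and
$\stay$ suffices. Otherwise average the supplies of $\balance(n)$ and $\stay$,
with weights $48n\chi$ and $k/(\rho n)$. The weighted welfare is at least
$4+4P+T/n\ge\opt$. The weights total
$2\sqrt{48\chi k/\rho}<14\sqrt{\chi k/\rho}$. Implementability follows from
Lemma~\ref{lem:prices}(b).
\end{proof}

\subsection{Impossibility Results}

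A \emph{group} is a set of $\lceil\rho\rceil$ locations. To \emph{request} it is
to spread the demand uniformly over it. There is room for
$G=\lfloor k/\lceil\rho\rceil\rfloor\ge k/(4\rho)$ disjoint groups. Given $q$
disjoint groups and an integer $n\le q$, an \emph{$n$-block} requests a uniformly
random sequence of $n$ distinct groups, and then repeats a uniformly random one of
them.

\begin{lemma}\label{lem:block}
Let $n^2\le q$. At any moment in an $n$-block, given the past, the sampled taxicab
of an online algorithm expects at most $3/n$ further hits in the block.
\end{lemma}

\begin{proof}
Each of the first $n$ requests contains the base with conditional probability at
most $1/(q-n+1)\le2/n^2$. The repeat contains it with probability at most $1/n$.
\end{proof}

\begin{theorem}\label{thm:generalhard}
For all $k$, $\chi$ and $\rho$ there is a metric on $k$ locations, with a
partition into at most $\chi$ clusters, on which every randomized online algorithm
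has competitive ratio $O(\sqrt{\rho/(\chi k)}+\rho/k)$. This holds even if all
demands must be positive.
\end{theorem}

\begin{proof}
If $G<36$ the claim is trivial. Otherwise let
$\chi'=\min(\chi,\lfloor G/36\rfloor)$, $q=\lfloor G/\chi'\rfloor$ and
$n=\lfloor\sqrt q\rfloor\ge6$. Form $\chi'$ clusters of $q$ groups each, and add
any leftover locations to the first. Distances are $1$ within a cluster and $2$
between clusters. Each round of the input picks a cluster uniformly and runs two
independent $n$-blocks in it.

The optimum serves the repeated group of each block twice. It pays at most $2$ to
reach the first and at most $1$ to reach the second, so it earns at least $1$ per
round.

The base of the online taxicab starts a round in the chosen cluster with
probability $1/\chi'$, and then it expects to gain at most $6/n$. Otherwise its
first service in the round, if any, gains $-1$, and it expects at most $6/n\le1$
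afterwards. So the ratio is at most
\[ \frac6{n\chi'}=O\Big(\frac1{\sqrt{G\chi'}}\Big)
=O\Big(\sqrt{\frac{\rho}{\chi k}}+\frac\rho k\Big). \]
Finally, replacing $d^t_v$ by $(1-\eta)d^t_v+\eta/k$ preserves the bound $1/\rho$
and changes every welfare by at most $\eta T$. Let $\eta\to0$.
\end{proof}

\section{Optimal Constants when $\ell_{uv}=1$}

Until Section~\ref{sec:ext} all distances equal $1$. Only hits then have nonzero
gain. We describe algorithms by lower bounds on the supply, which we call
\emph{targets}.

\begin{lemma}\label{lem:targets}
Let targets $\sigma^t\ge0$ be computed deterministically online, with
$\sum_v\sigma^t_v\le1$. Suppose that $\sigma^t_v\le\sigma^{t-1}_v$ whenever
$t\ge2$ and $d^t_v=0$. Then an implementable deterministic algorithm has
$s^t\ge\sigma^t$ and
$\ermv(s^{t-1},s^t)\le\sum_v(\sigma^t_v-\sigma^{t-1}_v)_+$.
\end{lemma}

\begin{proof}
Start with any $s^1\ge\sigma^1$. At each step raise the locations below their
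target up to it, taking mass from those above their target. The bound on movement
follows from $s^{t-1}\ge\sigma^{t-1}$, and Lemma~\ref{lem:prices}(c) applies.
\end{proof}

\subsection{An Online Algorithm for Every $\rho$}

Let $N=k/\rho$, $n=\lceil\sqrt{2N}\rceil$ and $1/c=N/n+(n-1)/2$. Then
$1\le1/c\le\sqrt{2N}$. A \emph{slot} is a pair $(v,y)$ with $v\in V$ and $y\ge0$.
It is \emph{requested} at time $t$ if $y<d^t_v$, so each step requests slots of
total length $1$. The \emph{gap} of a request is the time since the previous
request to the same slot, or $\infty$ if there is none. Let
$f(a)=\frac cn\big(1+(n-a)_+\big)$.

\begin{description}
\item[$\fade$] --- Give a slot $(v,y)$ with $y<1/\rho$ the density $f(t+1-\tau)$,
where $\tau\le t$ is the time of its latest request. If there is none, give it
$f(\infty)=c/n$. The target $\sigma^t_v$ is the integral of these densities at
$v$.
\end{description}

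\begin{theorem}\label{thm:fade}
For unit distances, $\fade$ is deterministic, implementable, and
$\sqrt{\rho/(2k)}$-competitive.
\end{theorem}

\begin{proof}
The targets sum to at most $\frac cn\big(N+n(n-1)/2\big)=1$. A request raises the
density of its slot from $f(\mathrm{gap})$ to $f(1)=c$, and no other density
rises. So Lemma~\ref{lem:targets} applies. Each step serves at least $c$, and each
step after the first moves at most the integral of $c-f(\mathrm{gap})$ over its
requests. Let $I$ be the integral of $(1-\mathrm{gap}/n)_+$ over all requests of
all steps. The welfare is then at least $c\,(1+(T-1)/n+I)$.

Now take any supply sequence $s$, and call $(v,y)$ \emph{occupied} at time $t$ if
$y<s^t_v$. A slot contributes $1$ to the welfare for each request while it is
occupied, and $-1$ for each $t\ge2$ at which it becomes occupied. So a maximal
interval of occupation contributes at most the number of pairs of consecutive
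requests inside it, plus $1$ if it starts at time $1$. The occupied slots have
total length $1$ at all times, so the gaps of these pairs integrate to at most
$T-1$. Since $1\le(1-\mathrm{gap}/n)_++\mathrm{gap}/n$, we get
$\opt\le1+I+(T-1)/n$. Thus $\fade$ is $c$-competitive.
\end{proof}

\subsection{An Online Algorithm for $\rho=1$}

Now let $j=\lfloor\sqrt k\rfloor$, $b=1/(k+j(j+1))$ and $c=c_k=(2j+1)b\le1$. Every
location keeps mass $b$. The remaining mass is $j(j+1)b\ge c-b$, and it goes to
recently requested locations. Put $m_i=\max\{b,\,c-(i-1)b\}$. Call the demand
$d^t_v$ \emph{large} if $cd^t_v>b$, and \emph{small} otherwise. Let
$\bar d^t_v=cd^t_v$ for large demands and $\bar d^t_v=0$ for small ones.

\begin{description}
\item[$\marking$] --- Time is divided into phases, and step $1$ opens the first.
Let $h^t_v$ be the maximum of $\bar d_v$ over the current phase up to time $t$.
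Location $v$ is \emph{marked} if $h^t_v>0$, and $i_t$ is the number of marked
locations. Step $t\ge2$ opens a new phase if some $v$, a \emph{trigger}, has
$\min(\bar d^t_v,h^{t-1}_v)\ge m_{i_{t-1}}$. Let
\[ \phi^0_v=b,\qquad \phi^t_v=\max\{b,\min(h^t_v,m_{i_t})\}\quad(t\ge1). \]
The first target is any probability vector with
$\max(b,cd^1_v)\le\sigma^1_v\le\max(b,d^1_v)$. For $t\ge2$ the target is
\[ \sigma^t_v=\max\{\phi^t_v,\min(\bar d^t_v,\phi^{t-1}_v)\}. \]
\end{description}

\begin{lemma}\label{lem:mark}
The targets exist and satisfy the conditions of Lemma~\ref{lem:targets}. Step $t$
earns at least $\sum_v\min(\phi^{t-1}_v,cd^t_v)$, and step $1$ earns an additional
$c-b$.
\end{lemma}

\begin{proof}
We must show that the excess $\sum_v(\sigma^t_v-b)$ is at most $j(j+1)b$. Note
that $\sum_v(cd^t_v-b)_+\le c-b$. This shows that $\sigma^1$ exists, as its upper
bounds sum to at least $1$. It also handles later opening steps, in which
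$\sigma^t\le\max(b,\bar d^t)$.

Consider another step, and let $i=i_t$. If $\sigma^t=\phi^t$, the excess is at
most $i(m_i-b)=i(2j+1-i)_+b\le j(j+1)b$. Otherwise some $v$ has
$\phi^t_v<\sigma^t_v\le\min(\bar d^t_v,\phi^{t-1}_v)$. Then $v$ was already marked
and $m_{i_t}<m_{i_{t-1}}$, so another location $u$ is newly marked, and
$\sigma^t_u\le\bar d^t_u$. Thus $Q=\{u:\sigma^t_u\le\bar d^t_u\}$ has at least two
elements. All of them are marked, and $\sigma^t=\phi^t$ outside $Q$. The excess is
at most
\[
c-|Q|b+(i-|Q|)(m_i-b)\le\big(2j-1+(i-2)(2j+1-i)_+\big)b\le(j^2+j-1)b .
\]

For $t\ge2$ we have $\phi^t\le\max(\phi^{t-1},\bar d^t)$ and
$\phi^{t-1}\le\sigma^{t-1}$, so $\sigma^t\le\max(\sigma^{t-1},d^t)$. Hence
Lemma~\ref{lem:targets} applies, and location $v$ contributes at least
\[
\min(\sigma^t_v,d^t_v)-(\sigma^t_v-\sigma^{t-1}_v)_+
=\min(\sigma^{t-1}_v,\sigma^t_v,d^t_v)\ge\min(\phi^{t-1}_v,cd^t_v).
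\]
In step $1$ all mass above $b$ serves, so the step earns
$\sum_v\min(b,d^1_v)+j(j+1)b$.
\end{proof}

\begin{theorem}\label{thm:mark}
For unit distances, $\marking$ is deterministic, implementable, and
$c_k$-competitive on all demand sequences.
\end{theorem}

\begin{proof}
Let $S$ be $c$ times the total small demand. Let $K$ be the number of phases, and
let $Z$ be the sum of $\min(\bar d^t_v,h^{t-1}_v)$ over all $v$ and all
non-opening steps $t$. If no demand is large, the algorithm earns at least
$S\ge c\cdot\opt$. Otherwise we show that $S+Z+cK$ lies between $c\cdot\opt$ and
the welfare of the algorithm.

Deleting the small demands lowers $\opt$ by at most $S/c$. Apply
Lemma~\ref{lem:links} to what remains. The additive $1$, together with the hits
that span an opening step, contributes at most $K$. Any other hit has both ends in
one phase. Fix a phase and a location $v$, and let $t^*$ be a time of largest
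demand at $v$ in the phase. Charge a hit at $v$ to its start if it ends by time
$t^*$, and to its end otherwise. Nothing is charged to $t^*$, and at most
$\bar d^t_v/c$ is charged to any other $t$. Within the phase,
$\sum_{t\ne t^*}\bar d^t_v$ equals the sum of $\min(\bar d^t_v,h^{t-1}_v)$ over
the non-opening steps. So these hits weigh at most $Z/c$, and
$c\cdot\opt\le S+Z+cK$.

Now consider the terms $\min(\phi^{t-1}_v,cd^t_v)$ of Lemma~\ref{lem:mark}. Small
demands contribute $S$. A large demand at an already marked location, in a
non-opening step, contributes at least $\min(\bar d^t_v,h^{t-1}_v)$, because this
minimum is below $m_{i_{t-1}}$. These terms give $Z$.

Every remaining term marks a location and is at least $b$. In each opening step
after the first, set aside the term of one trigger. It is at least $m_i$, where
$i$ is the final number of marks of the previous phase. In the first phase set
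aside one marking term, which together with the additional $c-b$ gives $c$. A
phase that ends with $i$ marks still has $i-1$ unused marking terms. With the next
trigger they give $(i-1)b+m_i\ge c$. There are $K-1$ phases that are followed by a
trigger, so the total is at least $cK$.
\end{proof}

\subsection{Impossibility Results}

\begin{theorem}\label{thm:fadehard}
For every $\eta>0$ there are $k$ and $\rho$ such that, for unit distances, no
randomized online algorithm is $(1+\eta)\sqrt{\rho/(2k)}$-competitive.
\end{theorem}

\begin{proof}
For a large integer $n$ let $F=n(n+1)/2$, $\rho=F+n$, $k=F(F+1)$ and $Q=F-n+1$.
Split $V$ into $F+1$ batches of size $F$. The batches take turns in cyclic order,
one per step. On its turn a batch is requested in full, and a uniformly random
sequence of $n$ of its locations, all distinct, is secretly selected. The $a$-th
of these is requested again $a$ steps later. Start this process at time $1-n$.
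From time $1$ on, each step has exactly $\rho$ requested locations, and each gets
demand $1/\rho$.

Offline, keep mass $1/\rho$ on each selected location from its turn through its
repeat. This occupies $\sum_{a=1}^n(a+1)=\rho$ locations at all times. Each step
serves $2n/\rho$ and moves $n/\rho$, so $\opt\ge nT/\rho$.

Call a step \emph{early} if the batch of the online taxicab's base had its turn in
one of the previous $n$ steps, and \emph{late} otherwise. An early step is a hit
with conditional probability at most $1/Q$. A late hit occurs on the turn of the
base's batch. Unless it is the first service, it ends a run of $F+1-n=Q$ late
steps that contains no other service. So the expected number of hits is at most
$T/Q+1$. The ratio is at most $\rho/(nQ)=(1+o(1))/n$, while $2k/\rho=(1+o(1))n^2$.
\end{proof}

\begin{theorem}\label{thm:markhard}
For unit distances, $\rho=1$ and every $k$, no randomized online algorithm has a
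competitive ratio greater than $c_k$.
\end{theorem}

\begin{proof}
The case $k=1$ is trivial. Every request below puts all demand on one location.
The input consists of rounds. Each round contains one \emph{repeat}: a request to
a location that was requested at or after the previous repeat (in the first round,
at any earlier time). The optimum goes there at the earlier request, at no net
cost, and earns $1$ at the repeat. It suffices to show that the online taxicab
expects at most $c=c_k$ hits per round, up to an overall additive constant.

For $k=2$ use independent uniform requests, and end a round as soon as a repeat
occurs. A round has $3/2$ steps on average, and each step is a hit with
probability at most $1/2$. This gives $3/4=c_2$.

Let $k\ge3$. Since $1/(j+1)\le c\le1/j$, we can write $c=p/j+(1-p)/(j+1)$ with
$p\in[0,1]$. The definition of $c$ gives $kc=j+1-p$. With $\kappa=1+1/(j+1)$ it
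follows that $(k-j)c=j-1+(1-p)\kappa$. Define
\[
\alpha_{j+1}=\frac{(k-j)c}{k-j-p},\qquad
\alpha_j=\frac{k-j-1}{k-j}\,\alpha_{j+1},\qquad
\psi=(1-p)(\kappa-\alpha_{j+1}).
\]
Substitution gives
\begin{equation}\label{eq:alpha}
\alpha_i=\frac{j-1+\psi}{k-i}\quad(i=j,j+1),\qquad
p\alpha_j+(1-p)\alpha_{j+1}=c .
\end{equation}
Also $\alpha_{j+1}\ge c\ge1/(j+1)$. Moreover $\psi\ge0$. Indeed, $\psi<0$ would
imply $\alpha_{j+1}>1$, contrary to \eqref{eq:alpha} and $k\ge2j$.

We maintain disjoint sets $A$ and $O$. Initially, request $j$ distinct locations,
call this set $A$, and let $O=V\setminus A$. A round proceeds as follows.
\begin{enumerate}
\item With probability $1-p$ the round is \emph{long}: request a uniformly random
location of $O$ and move it to $A$. In either case let $i=|A|\in\{j,j+1\}$.
\item Request a uniformly random location of $A$. This is the repeat.
\item Request $j-1$ distinct uniformly random locations outside $A$.
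\item The new $O$ consists of the $k-i-j+1$ locations outside $A$ that were not
requested in item 3. The new $A$ consists of the last $j$ requests.
\end{enumerate}
The set $O$ is never empty. For $k\ne4$ we have $k\ge2j+1$, and for $k=4$ we have
$p=1$.

Let $\Psi=\psi/|O|$ if the base is in $O$, and $\Psi=0$ otherwise. Let $X$ be the
number of hits in a round plus the value of $\Psi$ after it. We claim that, given
the past, $\mathbb E[X]\le c+\Psi$. Summing over the rounds then proves the
theorem.

Suppose that the base is in $A$ just before the repeat. The repeat is a hit with
probability at most $1/i$. No later request in the round is a hit, and the base
does not end in the new $O$. So the rest of the round contributes at most $1/i$ to
$\mathbb E[X]$.

Suppose instead that the base is some $u\notin A$ just before the repeat. There is
at most one further hit, and only if $u$ is requested in item 3. The base ends in
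the new $O$ only if $u$ is not requested. So the rest of the round contributes at
most
\[ \frac{j-1}{k-i}+\frac{k-i-j+1}{k-i}\cdot\frac{\psi}{k-i-j+1}=\alpha_i . \]

If the round starts with the base in $A$, we get
$\mathbb E[X]\le p/j+(1-p)/(j+1)=c$. Let it start with the base outside $A$. A
round that is not long gives at most $\alpha_j$. A long round whose first request
is the base gives at most $\max(\kappa,\alpha_{j+1})=\kappa$. Any other long round
gives at most $\max(1/(j+1),\alpha_{j+1})=\alpha_{j+1}$, whether or not the
taxicab serves the first request. The first request of a long round is the base
with probability $1/|O|$ if the base is in $O$, and never otherwise. Hence
$\mathbb E[X]\le p\alpha_j+(1-p)\alpha_{j+1}+\Psi=c+\Psi$.
\end{proof}

\subsection{Extensions}\label{sec:ext}

When all distances equal $1+\epsilon$, with $0<\epsilon<1$ and $\rho=1$, the ratio
is $O(1/(\epsilon k))$ by \cite[Theorem 5.12]{FMS}. We now describe the behavior
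on both sides of distance $1$, for every $\rho$.

\begin{theorem}\label{thm:uniform}
Let all distances equal $D$. The optimal competitive ratio is
\[
\Theta\big(\sqrt{\rho/k+1-D}\big)\ \text{ if }D\le1,\qquad
\Theta\Big(\min\Big\{\sqrt{\frac\rho k},\frac{\rho}{\epsilon k}\Big\}\Big)
\ \text{ if }D=1+\epsilon,\ 0<\epsilon\le\tfrac12 .
\]
These bounds are attained by implementable randomized algorithms.
\end{theorem}

\begin{proof}
For $D\le1$ the algorithm is given by Theorem~\ref{thm:cap}. For $D=1+\epsilon$
run $\fade$ as if the distances were $1$. With $c$ as in its definition, it moves
mass at most $c$ per step. Longer distances do not increase the optimum, so it
earns at least $c\cdot\opt-\epsilon cT$. Choose between $\fade$ and $\stay$ with
weights $1/c$ and $\epsilon k/\rho$. The ratio is at least
$1/(\sqrt{2k/\rho}+\epsilon k/\rho)$, and Lemma~\ref{lem:prices}(c) applies.

For impossibility, use independent $n$-blocks on all $G$ groups. The optimum earns
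at least $2-D\ge1/2$ per block. For $D\le1$ take
$n=\lfloor(1/G+1-D)^{-1/2}\rfloor$; if $n=0$ there is nothing to prove. By
Lemma~\ref{lem:block}, the online taxicab expects to gain at most
$3/n+(n+1)(1-D)=O(1/n)$ per block.

For $D=1+\epsilon$, the choice $n=\lfloor\sqrt G\rfloor$ gives
$O(\sqrt{\rho/k})$ in the same way. For the other bound take
$n=\lceil1/\epsilon\rceil$; if $n>G$ there is nothing to prove. The first service
in a block that is not a hit gains $-\epsilon$. After it only the repeat can be a
hit, with probability at most $1/n\le\epsilon$. Hits before that service are
requests to the group of the initial base, and their expected number is at most
$(n+1)/G=O(\rho/(\epsilon k))$.
\end{proof}

\section{Discussion}

The square root in the competitive ratio of \cite{FMS} does not depend on all
drives breaking even. It persists in every metric, at a cost of $\sqrt\chi$ for
$\chi$ clusters, and in the worst case this cost is necessary until the ratio
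falls to $\rho/k$.

Several questions remain. Theorem~\ref{thm:general} is tight in terms of $k$,
$\chi$ and $\rho$, but particular metrics may admit better ratios, and we do not
have a characterization for each metric. We do not know whether its guarantee can
be achieved by surge prices when some locations have no demand at all, or whether
our guarantees can be achieved with unique equilibria. Finally, for unit distances
the coefficient of $\sqrt{\rho/k}$ tends to $1$ when $\rho=1$ and $k\to\infty$,
and it can approach $1/\sqrt2$ when $\rho$ is large. Its value for a fixed
$\rho\ge2$ is open.

\end{document}
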